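# A Short Proof of the Sample Complexity Bound for Compressed Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Li's Compressed Counting (CC) estimates the $\alpha$th frequency moment $F$ of a data stream, non-negative at query time, from $k$ independent maximally skewed stable projections. Li's main theorem states that, for fixed $\epsilon>0$ and as $\Delta=|\alpha-1|\to0$,
$$k=\left(\frac1{\log(1+\epsilon)}+\frac{2\sqrt\Delta}{\log^{3/2}(1+\epsilon)}+o(\sqrt\Delta)\right)\log\frac1\delta$$
projections keep the geometric mean estimator below $(1+\epsilon)F$ with probability at least $1-\delta$.

We prove this theorem directly from the characteristic function that defines the stable law. A change of variables replaces the stable variable by a Cauchy variable, and the symmetry $x\mapsto1/x$ bounds the Cauchy moments. The proof needs no closed-form moment formula, gamma functions or infinite series, and it treats $\alpha<1$ and $\alpha>1$ together. For fixed $\epsilon$, it improves the remainder to $O(\Delta)$. For fixed $\epsilon<1$, we also show that a sample size of the same form controls errors on both sides.

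## 1 Introduction

The sum of a non-negative data stream can be kept in one counter. Compressed Counting, due to Li [9], shows that frequency moments of order close to one are also cheap to estimate. This note gives a short, self-contained proof of the theorem that quantifies the saving [9, Theorem 4.1].

### 1.1 The Stream, the Projections and the Estimator

A stream of insertions and deletions updates a vector $A\in\mathbb R^D$. In the relaxed strict-Turnstile model, all entries of $A$ are non-negative when the query is made. The quantity to be estimated is
$$F=\sum_{i=1}^D A[i]^\alpha .$$
We assume $F>0$, since the estimate is exact otherwise. Throughout, $0<\Delta=|\alpha-1|\le1/2$.

CC maintains $x_j=\sum_i r_{ij}A[i]$ for $j=1,\dots,k$. The $r_{ij}$ are independent, maximally skewed $\alpha$-stable variables of unit scale; their characteristic function is (1.1) below with $F=1$. Since $A[i]\ge0$, multiplying characteristic functions shows that the $x_j$ are i.i.d. with
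$$\mathrm E\,e^{\sqrt{-1}\,\theta x_j}=\exp\left(-F|\theta|^\alpha\left(1-\sqrt{-1}\,\mathrm{sign}(\theta)\tan\frac{\pi\alpha}2\right)\right).\tag{1.1}$$

Put
$$a=\left|\cos\frac{\pi\alpha}2\right|=\sin\frac{\pi\Delta}2,\qquad b=\sin\frac{\pi\alpha}2 .$$
The geometric mean estimator, denoted $\hat F_{(\alpha),gm,b}$ in [9, (4.7)], is
$$\hat F=e^{\gamma_e(\alpha-1)}\,a\prod_{j=1}^k|x_j|^{\alpha/k},\tag{1.2}$$
where $\gamma_e$ is Euler's constant. Li's theorem gives a sample size $k$ for which $\Pr(\hat F\ge(1+\epsilon)F)\le\delta$.

### 1.2 Previous Work

The streaming study of frequency moments began with [1]. Symmetric stable projections were introduced in [6], and [7] analyzed them with a geometric mean estimator. For constant $\delta$, both use $O(1/\epsilon^2)$ projections. Skewed projections and the theorem proved here are from [8, 9]. Later work [3, 10, 11] uses other estimators, for moments near $\alpha=1$ or for entropy. We know of no proof of the theorem other than Li's.

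The proof in [9] has three stages.

1. It derives an exact formula for $\mathrm E|x_j|^\lambda$ from Zolotarev's Mellin transform of the stable density [14, Theorem 2.6.3].
2. It applies Markov's inequality with the best exponent, which solves an equation in tangent and digamma functions.
3. It finds the asymptotics of that solution and of the resulting bound. This uses partial fraction series and infinite products, with separate calculations for $\alpha<1$ and $\alpha>1$.

We keep Markov's inequality. We also take our exponents from [9, Appendix E], where they appear as approximations to the best ones.

Our other tools are classical. Absolute moments can be written as integrals of the characteristic function (see, e.g., [2]), and [4, 12] did this for skewed stable laws. In particular, [12] recovered Zolotarev's formula using the substitution $u=\theta^\alpha$ and tables of integrals. Multiplicative relations between stable and Cauchy laws go back to [14, Chapter 3], and our Cauchy law also occurs in [5, Remark 1]. Its invariance under $x\mapsto1/x$ is well known.

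### 1.3 A Cauchy Variable Replaces the Moment Formula

The theorem depends on the moment of order $\alpha s$ for $s$ slightly below $1$, where that moment is close to diverging. Our contribution is to bound it without evaluating it.

After scaling, the moment equals the $s$th absolute moment of a Cauchy variable, up to a factor $e^{O(\Delta)}$ that is uniform as $s\to1$. The Cauchy moment is at most $1+\Delta/(1-s)$. These two facts and Markov's inequality prove the theorem, including the coefficient $2$ in its second term.

### 1.4 Paper Organization

Section 2 proves the two facts. Sections 3.1 and 3.2 deduce the theorem. Section 3.3 and the appendices add the left tail, which the theorem does not need. Constants in $O(\cdot)$ are absolute, and those in $O_\epsilon(\cdot)$ depend only on $\epsilon$.

## 2 Moments of Skewed Stable and Cauchy Distributions

Let $Y=(a/F)^{1/\alpha}x_1$. Let $X$ be a Cauchy variable with location $b$ and scale $a$, so that its characteristic function is $e^{\sqrt{-1}\,bu-a|u|}$. Because $a^2+b^2=1$, its density is
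$$f(x)=\frac{a}{\pi\,(1-2bx+x^2)} .$$
Since $a\tan(\pi\alpha/2)=\pm b$, taking real parts in (1.1) gives
$$\mathrm E\cos(\theta Y)=e^{-a\theta^\alpha}\cos(b\theta^\alpha)=\mathrm E\cos(\theta^\alpha X),\qquad\theta\ge0.\tag{2.1}$$

Lemma 2.1 turns (2.1) into a comparison of moments.

**Lemma 2.1.** *Uniformly for $1/2\le s<1$,*
$$\mathrm E|Y|^{\alpha s}=e^{O(\Delta)}\,\mathrm E|X|^s .$$

**Proof:** For $0<p<2$, let
$$J(p)=\int_0^\infty\frac{1-\cos u}{u^{1+p}}\,du\in(0,\infty).$$
By scaling, $J(p)|z|^p=\int_0^\infty(1-\cos\theta z)\,\theta^{-1-p}\,d\theta$ for every real $z$. Tonelli's theorem, (2.1) and the substitution $u=\theta^\alpha$ give
$$J(\alpha s)\,\mathrm E|Y|^{\alpha s}
=\int_0^\infty\frac{1-\mathrm E\cos(\theta Y)}{\theta^{1+\alpha s}}\,d\theta
=\frac1\alpha\int_0^\infty\frac{1-\mathrm E\cos(uX)}{u^{1+s}}\,du
=\frac{J(s)}\alpha\,\mathrm E|X|^s .$$
The integrand defining $J$ is convex in $p$. Thus $J$ is convex and positive on $(0,2)$, and so $\log J$ is Lipschitz on $[1/4,7/4]$. The points $s$ and $\alpha s$ lie in this interval and differ by at most $\Delta$. Hence $J(s)/(\alpha J(\alpha s))=e^{O(\Delta)}$. $\square$

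Lemma 2.2 bounds the Cauchy moments.

**Lemma 2.2.** *For $0<s<1$,*
$$\mathrm E|X|^s=\mathrm E|X|^{-s}\le1+\frac{\Delta}{1-s}.$$

**Proof:** We have $f(1/x)/x^2=f(x)$, so $1/X$ has the same law as $X$. This proves the equality. Mapping $|x|>1$ into $(-1,1)$ by $x\mapsto1/x$ also gives
$$\mathrm E\left(|X|^s-1\right)=\int_{-1}^1\left(|x|^s+|x|^{-s}-2\right)f(x)\,dx
=\frac a\pi\int_{-1}^1\frac{(1-|x|^s)^2}{1-2bx+x^2}\,|x|^{-s}\,dx .$$
For $|x|\le1$,
$$(1-|x|^s)^2\le(1-|x|)^2\le1-2bx+x^2 .$$
The last integral is therefore at most $\int_{-1}^1|x|^{-s}dx=2/(1-s)$. Finally, $a\le\pi\Delta/2$. $\square$

## 3 The Geometric Mean Estimator

By (1.2), $(\hat F/F)^k$ is a product of $k$ independent copies of
$$V=e^{\gamma_e(\alpha-1)}|Y|^\alpha .$$
Lemmas 2.1 and 2.2 provide an absolute constant $C>0$ such that
$$\mathrm E\,V^s\le\exp\left(\frac\Delta{1-s}+C\Delta\right),\qquad 1/2\le s<1.\tag{3.1}$$
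From now on, $L=\log(1+\epsilon)$.

### 3.1 The Right Tail Bound

**Lemma 3.1.** *If $\epsilon>0$ and $0<\Delta\le\min(1/2,\,L/4)$, then for every $k\ge1$,*
$$\Pr\left(\hat F\ge(1+\epsilon)F\right)\le\exp\left(-k\left(L-2\sqrt{\Delta L}-C\Delta\right)\right).$$

**Proof:** For $1/2\le s<1$, apply Markov's inequality to $(\hat F/F)^{ks}$. By (3.1), the probability is at most
$$\left(e^{-sL}\,\mathrm E\,V^s\right)^k\le\exp\left(-k\left(L-(1-s)L-\frac\Delta{1-s}-C\Delta\right)\right).$$
Take $1-s=\sqrt{\Delta/L}$, which is at most $1/2$. $\square$

### 3.2 Sample Complexity Bound

**Theorem 3.1.** *There are absolute constants $c,C'>0$ with the following property. Let $\epsilon>0$, $0<\delta<1$ and $0<\Delta\le c\min(1,\log(1+\epsilon))$. If*
$$k\ge\left(\frac1{\log(1+\epsilon)}+\frac{2\sqrt\Delta}{\log^{3/2}(1+\epsilon)}+\frac{C'\Delta}{\log^2(1+\epsilon)}\right)\log\frac1\delta,\tag{3.2}$$
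*then $\hat F<(1+\epsilon)F$ with probability at least $1-\delta$.*

**Proof:** Put $r=\sqrt{\Delta/L}\le\sqrt c$. Choose $c\le1/4$ small enough, and $C'$ large enough, that
$$0<\frac1{1-2r-Cr^2}\le1+2r+C'r^2\qquad\text{for }0\le r\le\sqrt c .$$
Then (3.2) implies $kL(1-2r-Cr^2)\ge\log(1/\delta)$, so the bound in Lemma 3.1 is at most $\delta$. $\square$

For fixed $\epsilon$, the third term in (3.2) is $O_\epsilon(\Delta)=o(\sqrt\Delta)$, and it does not depend on $\delta$. This proves [9, Theorem 4.1] in full, on both sides of $\alpha=1$.

### 3.3 The Left Tail Bound and Two-Sided Accuracy

Lemma 2.2 also covers negative moments, so the same comparison controls underestimates.

**Lemma 3.2.** *Fix $0<\epsilon<1$ and put $L'=-\log(1-\epsilon)$. If $\Delta$ is small enough in terms of $\epsilon$, then for every $k\ge1$,*
$$\Pr\left(\hat F\le(1-\epsilon)F\right)\le\exp\left(-k\left(L'-2\sqrt{2\Delta L'}-O_\epsilon(\Delta)\right)\right).$$

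**Proof:** See Appendix A. $\square$

For $\alpha>1$, this is the left tail exponent of [9, Lemma 4.7]. For $\alpha<1$, that lemma states a much larger exponent, which we neither use nor reprove.

Since $L'>L$, the right tail bound is the larger of the two for small $\Delta$. A union bound thus gives two-sided accuracy with $\log(2/\delta)$ in place of $\log(1/\delta)$. This factor $2$ can be removed.

**Corollary 3.1.** *Fix $0<\epsilon<1$. There is a constant $C_\epsilon$ such that, for $\Delta$ small enough in terms of $\epsilon$ and for every $0<\delta<1$,*
$$k\ge\left(\frac1L+\frac{2\sqrt\Delta}{L^{3/2}}+C_\epsilon\Delta\right)\log\frac1\delta
\quad\text{implies}\quad\Pr\left(|\hat F-F|\ge\epsilon F\right)\le\delta .$$

**Proof:** See Appendix B. $\square$

## 4 Conclusion

Li's sample complexity bound follows from the identity (2.1) and one inequality for a Cauchy density. The proof also explains the form of the bound. In Markov's inequality, lowering the exponent from $1$ to $s$ loses $(1-s)L$, and the heavy tail of the projection loses $\Delta/(1-s)$. The smallest possible sum of these two losses is $2\sqrt{\Delta L}$, which produces the second term of (3.2).

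## A Proof of Lemma 3.2

We first derive the standard integral representation of negative moments (compare [13, Lemma 1]). For $0<p<1$, two integrations by parts give
$$K_T(p):=\int_0^Tu^{p-1}\cos u\,du
=T^{p-1}\sin T+(1-p)T^{p-2}(1-\cos T)+(1-p)(2-p)\int_0^T\frac{1-\cos u}{u^{3-p}}\,du .$$
Hence $K_T(p)$ is bounded in $T$, and as $T\to\infty$ it tends to
$$K(p)=(1-p)(2-p)J(2-p)>0.$$
If $Z$ has a bounded density, then $\mathrm E|Z|^{-p}<\infty$. Fubini's theorem on $[0,T]$ and dominated convergence give
$$\int_0^T\theta^{p-1}\,\mathrm E\cos(\theta Z)\,d\theta=\mathrm E\left(|Z|^{-p}K_{T|Z|}(p)\right)\longrightarrow K(p)\,\mathrm E|Z|^{-p}.\tag{A.1}$$
Both $X$ and $Y$ have bounded densities, because their characteristic functions are integrable.

Let $1/2\le s<1$, and suppose that $w:=\Delta/(1-s)\le1/2$. Then
$$1-\alpha s\ge1-s-\Delta=(1-s)(1-w)>0.$$
Apply (A.1) to $Y$ with $p=\alpha s$ and to $X$ with $p=s$. By (2.1) and the substitution $u=\theta^\alpha$,
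$$\mathrm E|Y|^{-\alpha s}=\frac{K(s)}{\alpha K(\alpha s)}\,\mathrm E|X|^{-s}
=e^{O(\Delta)}\,\frac{1-s}{1-\alpha s}\,\mathrm E|X|^{-s}
\le e^{O(\Delta)}\,\frac{1+w}{1-w}.$$
The middle step uses that $\log(qJ(q))$ is Lipschitz on $[1,7/4]$, an interval containing $2-s$ and $2-\alpha s$. The last step uses Lemma 2.2. Since $-\log(1-w)\le w+w^2$ for $0\le w\le1/2$,
$$\mathrm E\,V^{-s}\le\exp\left(2w+w^2+O(\Delta)\right).\tag{A.2}$$

Markov's inequality gives
$$\Pr\left(\hat F\le(1-\epsilon)F\right)\le\left(e^{-sL'}\,\mathrm E\,V^{-s}\right)^k .$$
Take $1-s=\sqrt{2\Delta/L'}$, so that $w=\sqrt{\Delta L'/2}$. The conditions on $s$ and $w$ hold for small $\Delta$. Moreover $(1-s)L'=2w=\sqrt{2\Delta L'}$ and $w^2=O_\epsilon(\Delta)$. Substituting (A.2) proves the lemma.

## B Proof of Corollary 3.1

Let $R=L-2\sqrt{\Delta L}-C\Delta$ and $P=\Pr(|\hat F-F|\ge\epsilon F)$. We show that, for $\Delta$ small enough in terms of $\epsilon$,
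$$P\le e^{-k(R-\Delta)}\qquad\text{for every }k\ge1.\tag{B.1}$$
The corollary then follows as in the proof of Theorem 3.1, with $C+1$ in place of $C$.

Suppose first that $k\ge\Delta^{-1/4}$. Put $\eta=(L'-L)/2>0$. For small $\Delta$, the exponent in Lemma 3.2 is at least $R+\eta$, and $e^{-\eta k}\le\Delta$. Lemmas 3.1 and 3.2 give
$$P\le e^{-kR}\left(1+e^{-\eta k}\right)\le e^{-kR}(1+\Delta)\le e^{-k(R-\Delta)} .$$

Suppose now that $k<\Delta^{-1/4}$. Let $s=1-\sqrt{\Delta/L}\ge1/2$ and $W=(\hat F/F)^{ks}$. By (3.1) and (A.2), both $\mathrm E\,W$ and $\mathrm E\,W^{-1}$ are at most $\exp(O_\epsilon(k\sqrt\Delta))$. The non-negative variable $W+W^{-1}-2$ therefore has mean $O_\epsilon(\Delta^{1/4})$.

If $|\hat F-F|\ge\epsilon F$, then $\max(W,W^{-1})\ge e^{ksL}$, because $L'>L$. On this event,
$$W+W^{-1}-2\ge e^{ksL}\left(1-e^{-ksL}\right)^2\ge e^{ksL}\left(1-e^{-L/2}\right)^2 .$$
Markov's inequality gives $P\le O_\epsilon(\Delta^{1/4})\,e^{-ksL}$. Since $sL\ge R$, this is at most $e^{-kR}$ for small $\Delta$. This completes the proof of (B.1).
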